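# Continuous-time integral dynamics for aggregative games: A counterexample and a short proof of the corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of De Persis and Grammatico on the global exponential convergence of integral dynamics in aggregative games. The theorem is false as stated: its hypothesis admits a game with a unique equilibrium and a periodic solution. We prove its full conclusion under a corrected hypothesis, by one weighted quadratic estimate. The new hypothesis depends on neither the control gain nor the number of agents. It holds whenever the original Lyapunov matrix, with a sign corrected, is positive definite. For normal coupling matrices, it identifies exactly the data for which the original statement is true and not vacuous.

**Keywords:** Aggregative games, Multi-agent systems, Lyapunov methods, Projected dynamical systems.

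## I. Introduction

In an aggregative game, the agents interact only through an aggregate of their decisions, such as the average demand that sets an electricity price. Equilibria can therefore be sought with little communication, either via a coordinator that broadcasts one signal [3], [4], or via local estimates of the aggregate [5], [6].

In continuous time, De Persis and Grammatico [1] couple projected-gradient agents with an integral control law. Their main result [1, Th. 1] asserts global exponential convergence under an inequality on the problem data. The argument uses three lemmas and a Gershgorin bound on a matrix whose size grows with the population. Their preprint [2] adds coupling constraints and proves asymptotic convergence by invariance arguments, assuming that an extended game mapping is strictly monotone. To verify that assumption, it reuses the Gershgorin bound. For related distributed dynamics, Shakarami, De Persis and Monshizadeh [6, Lemma 1] obtain strong monotonicity by weighting the gradients with suitable gains, provided that strong convexity dominates the coupling. For best-response dynamics, Ghosh [7] constructs periodic orbits in strongly monotone games.

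Our aim is a simpler proof of [1, Th. 1]. **That statement cannot be proved at full strength, because it is false** (Example 1). We are not aware of an earlier counterexample. We therefore keep the games, the dynamics and the conclusion, and replace the inequality on the data (Theorem 1). The proof uses none of the lemmas in [1], no projection onto the equilibrium set, no Gershgorin bound and no invariance argument.

The quadratic Lyapunov approach is that of [1], and the treatment of the projection follows the passivity argument of Gadjov and Pavel [8]. Weighting the storage functions of interconnected systems is classical [9], and [6] is its closest relative in this setting. What we add is an explicit matrix weight that cancels the symmetric part of the coupling, the resulting condition, and the counterexamples.

Section II recalls the setup. Section III presents the counterexample and the convergence theorem. Section IV compares the two conditions and addresses necessity. Section V revisits the example in [1], and Section VI concludes. The Appendix contains the proofs.

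### Basic notation

$\|\cdot\|$ is the Euclidean norm of a vector or the largest singular value of a matrix, and $\|\cdot\|_\infty$ is the largest absolute row sum. For symmetric matrices, $P\prec R$ means that $R-P$ is positive definite. A real matrix is normal if it commutes with its transpose. The imaginary unit is $\mathrm j$. For $\boldsymbol x=\operatorname{col}(x^1,\dots,x^N)$, we write $\operatorname{avg}(\boldsymbol x):=\frac1N\sum_i x^i$.

### Definitions

Let $K\subseteq\mathbb R^d$ be nonempty, closed and convex. Its tangent cone at $x\in K$ is the closed convex cone generated by $K-x$, and $\Pi_K(x,v)$ is the projection of $v$ onto that cone. A Carathéodory solution of $\dot z=\Pi_K(z,F(z))$ is a locally absolutely continuous function $z:[0,\infty)\to K$ that satisfies the equation almost everywhere.

## II. Technical background: Aggregative games and projected dynamics

Each agent $i\in\mathcal I:=\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subset\mathbb R^n$. We set $\boldsymbol{\mathcal X}:=\mathcal X^1\times\dots\times\mathcal X^N$.

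**Standing Assumption 1.** *Compactness and convexity*, from [1]. The sets $\mathcal X^i$ are nonempty, compact and convex. Given an aggregate $\sigma$, the cost of $y\in\mathcal X^i$ is
$$J^i(y,\sigma)=f^i(y)+(C\sigma)^\top y,$$
with $C\in\mathbb R^{n\times n}$. Each $f^i:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and $\ell$-strongly convex on $\mathcal X^i$, where $\ell>0$. Thus
$$(y-z)^\top\big(\nabla f^i(y)-\nabla f^i(z)\big)\ge\ell\|y-z\|^2\quad\forall y,z\in\mathcal X^i.\tag{1}$$
□

**Definition 1.** *Aggregative equilibrium*, from [1], [3]. We call $\bar{\boldsymbol x}\in\boldsymbol{\mathcal X}$ an aggregative equilibrium if each $\bar x^i$ minimizes $J^i(\cdot,\operatorname{avg}(\bar{\boldsymbol x}))$ over $\mathcal X^i$. These points form the set $\bar{\boldsymbol{\mathcal X}}$. □

By the first-order condition for convex minimization, $\bar{\boldsymbol x}\in\boldsymbol{\mathcal X}$ is an aggregative equilibrium exactly when
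$$(z-\bar x^i)^\top\big(\nabla f^i(\bar x^i)+C\operatorname{avg}(\bar{\boldsymbol x})\big)\ge0\quad\forall z\in\mathcal X^i,\ i\in\mathcal I.\tag{2}$$

We use three standard facts about a nonempty closed convex set $K\subseteq\mathbb R^d$.

- **(F1)** For $x,z\in K$ and $v\in\mathbb R^d$, we have $(x-z)^\top\Pi_K(x,v)\le(x-z)^\top v$. Indeed, with $p=\Pi_K(x,v)$, the point $p+z-x$ lies in the tangent cone, so $(v-p)^\top(z-x)\le0$.
- **(F2)** If $K$ is compact and $F:K\to\mathbb R^d$ is continuous, then some $\bar z\in K$ satisfies $(z-\bar z)^\top F(\bar z)\ge0$ for all $z\in K$ [10, Cor. 2.2.5].
- **(F3)** If $F:K\to\mathbb R^d$ is Lipschitz, then $\dot z=\Pi_K(z,F(z))$ has a unique Carathéodory solution from every point of $K$ [11]; see also [12].

The existence of equilibria and of solutions is quoted from the literature in [1] as well. These facts apply for every $C$, including that of our counterexample, so they contain no convergence information.

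## III. Continuous-time integral dynamics: Counterexample and convergence

For a gain $k>0$, the dynamics of [1] are
$$
\begin{aligned}
\dot x^i&=\Pi_{\mathcal X^i}\big(x^i,\,-\nabla f^i(x^i)-C\sigma\big),\qquad i\in\mathcal I,\\
\dot\sigma&=k\big(\operatorname{avg}(\boldsymbol x)-\sigma\big).
\end{aligned}\tag{3}
$$
According to [1, Th. 1], if
$$\min\{\ell,k\}>\tfrac12\|C\|_\infty+\tfrac{k}{2N},\tag{4}$$
then from every point of $\boldsymbol{\mathcal X}\times\mathbb R^n$ there is a unique Carathéodory solution, and it converges exponentially to $\bar{\boldsymbol{\mathcal X}}\times\operatorname{avg}(\bar{\boldsymbol{\mathcal X}})$. We first show that it need not converge at all.

**Example 1.** *A periodic solution under (4).* Let $n=2$, $N\ge5$ and $\ell=k=1$. For all $i$, let $f^i(y)=\frac12\|y\|^2$ and $\mathcal X^i=\{y:\|y\|\le2\}$. Take
$$C=\begin{bmatrix}-3/4&1\\-1&-3/4\end{bmatrix}.$$
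Condition (4) holds, since $1>\frac78+\frac1{10}$. It also holds if $\|C\|_\infty$ is read as the largest singular value, $5/4$, or as the largest absolute entry, $1$.

At an equilibrium, all agents solve the same strictly convex problem, so they choose the same point $y$. Then (2) with $z=0$ gives $0\ge y^\top(y+Cy)=\frac14\|y\|^2$. Hence $\bar{\boldsymbol{\mathcal X}}=\{\boldsymbol 0\}$.

Identify $\mathbb R^2$ with $\mathbb C$, so that $C$ is multiplication by $-(\frac34+\mathrm j)=-(1+\frac{\mathrm j}2)^2$. Set
$$\sigma(t)=e^{\mathrm jt/2},\qquad x^i(t)=\big(1+\tfrac{\mathrm j}2\big)e^{\mathrm jt/2}.$$
Then $\dot\sigma+\sigma=\operatorname{avg}(\boldsymbol x)$ and $\dot x^i+x^i=-C\sigma$. Since $\|x^i(t)\|=\sqrt5/2<2$, the projection is inactive. This solution of (3) stays at a constant positive distance from the equilibrium. □

To state the corrected condition, we split $C$ into its symmetric and skew-symmetric parts,
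$$S:=\tfrac12(C+C^\top),\qquad A:=\tfrac12(C-C^\top).$$

**Theorem 1.** *Global exponential convergence.* Suppose that
$$A^\top A\prec4\ell\,(\ell I+S).\tag{5}$$
Then, for every $N\ge1$ and $k>0$, the game has a unique aggregative equilibrium $\bar{\boldsymbol x}$. From every point of $\boldsymbol{\mathcal X}\times\mathbb R^n$, the dynamics (3) have a unique Carathéodory solution. It stays in $\boldsymbol{\mathcal X}\times\mathbb R^n$ and converges exponentially to $(\bar{\boldsymbol x},\bar\sigma)$, where $\bar\sigma:=\operatorname{avg}(\bar{\boldsymbol x})$.

More precisely, we have
$$Q:=2\ell I+S\succ0,\qquad\theta:=\frac{\|(2\ell I-A)Q^{-1/2}\|}{2\sqrt\ell}<1,$$
and the function
$$W:=\tfrac1N\|\boldsymbol x-\bar{\boldsymbol x}\|^2+\tfrac1k(\sigma-\bar\sigma)^\top Q(\sigma-\bar\sigma)$$
satisfies, along every solution,
$$W(t)\le e^{-2(1-\theta)\min\{\ell,k\}\,t}\,W(0)\quad\forall t\ge0.\tag{6}$$
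□

## IV. Discussion on the corrected condition

We first list some cases covered by Theorem 1.

**Proposition 1.** *Sufficient conditions.* Each of the following implies (5):

(i) $C$ is symmetric and $\ell I+C\succ0$;

(ii) $C+C^\top\succeq0$ and $\|C\|<2\ell$;

(iii) $\|C-qI\|^2<4\ell q$ for some $q>0$. □

With $q=\ell$, case (iii) covers $\|C\|<\ell$, the analogue of the assumption in [6]. It also covers every case in which the matrix test behind [1, Prop. 1] succeeds. That test bounds the derivative of $\frac12\|\boldsymbol x-\bar{\boldsymbol x}\|^2+\frac12\|\sigma-\bar\sigma\|^2$ and requires
$$M:=\begin{bmatrix}\ell I_{nN}&\frac12\mathbf 1_N\otimes\big(C-\frac kNI_n\big)\\ \star&kI_n\end{bmatrix}\succ0.$$
Here $\star$ is the transposed block, and we have corrected a sign in [1], as is done in [2]. By a Schur complement, $M\succ0$ is precisely case (iii) with $q=k/N$.

This also locates the error. The last block row of $M$ has $N$ off-diagonal blocks, but the Gershgorin bounds in [1, Prop. 1] and [2, Prop. 1] count only one. For fixed $\ell$, $k$ and $C\ne0$, the matrix $M$ is not positive definite once $N$ is large.

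Next, we turn to necessity. Given $(\ell,C,N)$, call a gain $k$ *convergent* if, in every game with these data that satisfies Standing Assumption 1, every solution of (3) converges exponentially to $\bar{\boldsymbol{\mathcal X}}\times\operatorname{avg}(\bar{\boldsymbol{\mathcal X}})$. The constants may depend on the game and on the solution.

**Proposition 2.** *Necessary conditions.* Fix $(\ell,C,N)$.

(i) If $\ell I+S$ is not positive definite, then no gain is convergent.

(ii) If $C$ is normal and (5) fails, then the gain $k=\ell$ is not convergent. □

For symmetric $C$, and in particular for $n=1$, condition (5) is therefore necessary and sufficient at each individual gain. For normal $C$, we can say exactly when the original theorem holds.

**Corollary 1.** *Range of validity of the original statement.* Fix $(\ell,C,N)$ with $C$ normal, and suppose that some gain satisfies (4). Then all gains that satisfy (4) are convergent, as asserted in [1, Th. 1], if and only if (5) holds. □

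We do not claim that (5) is necessary for non-normal $C$, for nonsymmetric $C$ at a prescribed gain $k\ne\ell$, or for one particular game.

## V. Illustrative example: Demand side management

The example in [1, Sec. V], which originates in [5], has costs
$$J^i(y,\sigma)=\tfrac12\ell_i\|y-x_*^i\|^2+(a\sigma+b)^\top y.$$
Here $C=aI$ and $\ell=\min_i\ell_i$. Condition (5) reduces to $a>-\ell$, and $\theta=\sqrt{\ell/(2\ell+a)}$. Hence every gain is convergent whenever the price increases with demand.

The simulations in [1] use $N=100$, $a=1$, $\ell=1.5$ and $k\in\{0.2,0.4,0.6\}$. The first two gains violate (4), and none of the three gives $M\succ0$. Theorem 1 covers all three. The distance to the equilibrium decays at a rate of at least $(1-\sqrt{3/8})\,k>0.38\,k$.

## VI. Conclusion and outlook

Condition (4) does not ensure that the integral dynamics converge. Condition (5) ensures exponential convergence for every gain, with a rate bound independent of the population size, and the proof needs one weighted quadratic estimate. We leave open the exact condition for a general nonsymmetric coupling matrix at a prescribed gain.

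## Appendix: Proofs

### Proof of Theorem 1

Apply (F2) on $\boldsymbol{\mathcal X}$ to the mapping with blocks $\nabla f^i(x^i)+C\operatorname{avg}(\boldsymbol x)$. Varying one block at a time gives (2), so an equilibrium exists. Fix any equilibrium $\bar{\boldsymbol x}$. The unprojected field in (3) is Lipschitz on $\boldsymbol{\mathcal X}\times\mathbb R^n$, because the Hessian of $f^i$ is bounded on $\mathcal X^i$. Thus (F3) gives existence and uniqueness of solutions in that set.

Let $B:=Q-C=2\ell I-A$. Since $A^\top=-A$, condition (5) reads
$$B^\top B=4\ell^2I+A^\top A\prec4\ell Q.$$
Hence $Q\succ0$ and $\theta<1$.

Along a solution, put $d^i:=x^i-\bar x^i$, $m:=\frac1N\sum_id^i$, $s:=\sigma-\bar\sigma$, and
$$E:=\tfrac1N\textstyle\sum_i\|d^i\|^2\ge\|m\|^2,\qquad G:=s^\top Qs,$$
so that $W=E+G/k$. By (F1), (2) and (1), in this order, for almost every $t$,
$$
\begin{aligned}
(d^i)^\top\dot x^i&\le-(d^i)^\top\big(\nabla f^i(x^i)+C\sigma\big)\\
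&\le-(d^i)^\top\big(\nabla f^i(x^i)-\nabla f^i(\bar x^i)+Cs\big)\\
&\le-\ell\|d^i\|^2-(d^i)^\top Cs.
\end{aligned}
$$
Average over $i$ and add $\frac1ks^\top Q\dot s=m^\top Qs-G$. Since $\|Bs\|\le2\theta\sqrt{\ell G}$, we obtain
$$
\begin{aligned}
\tfrac12\dot W&\le-\ell E-G+m^\top Bs\\
&\le-\ell E-G+2\theta\sqrt{\ell EG}\\
&\le-(1-\theta)(\ell E+G)\ \le\ -(1-\theta)\min\{\ell,k\}\,W.
\end{aligned}
$$
As $W$ is locally absolutely continuous in $t$, this integrates to (6). Finally, $\bar{\boldsymbol x}$ was an arbitrary equilibrium and a solution has only one limit, so the equilibrium is unique. ∎

### Proof of Proposition 1

In case (i), $A=0$. In case (ii), $\|A\|\le\|C\|<2\ell$ and $S\succeq0$. Both give (5) directly.

In case (iii), let $D:=C-qI$. Then
$$(S-qI)^2+A^\top A=\tfrac12(D^\top D+DD^\top)\prec4\ell qI,$$
and therefore
$$A^\top A\prec4\ell qI-(S-qI)^2=4\ell(\ell I+S)-\big(S+(2\ell-q)I\big)^2\preceq4\ell(\ell I+S).$$
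∎

### Proof of Proposition 2

In both constructions, the agents share a function $f$ and a set $\mathcal X\ni0$, with $\nabla f(0)=0$ and $y^\top(\nabla f(y)+Cy)>0$ on $\mathcal X\setminus\{0\}$. As in Example 1, this gives $\bar{\boldsymbol{\mathcal X}}=\{\boldsymbol0\}$.

(i) Choose a unit vector $v$ with $h:=-v^\top Cv\ge\ell$. Let
$$f(y)=\tfrac h2\|y\|^2+\tfrac14\|y\|^4,\qquad\mathcal X=\{\xi v:|\xi|\le2\}.$$
Then $y^\top(\nabla f(y)+Cy)=\|y\|^4$ on $\mathcal X$. Consider the planar system
$$\dot\xi=-\xi^3+h(\eta-\xi),\qquad\dot\eta=k(\xi-\eta),\qquad\xi(0)=\eta(0)=1.$$
Its vector field does not point outward on any side of $[0,1]^2$, so the solution stays in this square. There, $\Pi_{\mathcal X}(\xi v,w)=vv^\top w$, and hence $x^i=\xi v$, $\sigma=\eta v$ solves (3).

The function $p:=\xi+\frac hk\eta\ge\xi\ge0$ satisfies $\dot p=-\xi^3\ge-p^3$. By comparison, $p(t)\ge(p(0)^{-2}+2t)^{-1/2}$, which excludes exponential convergence.

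(ii) By (i), we may assume $\ell I+S\succ0$. Since $C$ is normal, $\mathbb C^n$ has an orthonormal basis of eigenvectors of $C$. If $Cu=(\alpha+\mathrm j\beta)u$, then $Su=\alpha u$ and $A^\top Au=\beta^2u$. As (5) fails, some eigenvector $u$ has $\beta^2\ge4\ell(\ell+\alpha)>0$.

By the intermediate value theorem, there is $h\ge\ell$ with $(h+\ell)^2(h+\alpha)=\ell\beta^2$. Put $\omega:=-\ell\beta/(h+\ell)\ne0$. Then $\omega^2=\ell(h+\alpha)$, so
$$(h+\mathrm j\omega)(1+\mathrm j\omega/\ell)=-(\alpha+\mathrm j\beta).$$
Consequently, the nonconstant periodic functions
$$\sigma(t)=\operatorname{Re}\big(e^{\mathrm j\omega t}u\big),\qquad x^i(t)=\operatorname{Re}\big((1+\mathrm j\omega/\ell)e^{\mathrm j\omega t}u\big)$$
satisfy $\dot x^i=-hx^i-C\sigma$ and $\dot\sigma=\ell(\operatorname{avg}(\boldsymbol x)-\sigma)$.

Take $f(y)=\frac h2\|y\|^2$, and let $\mathcal X$ be a closed ball centered at $0$ that contains the orbit of $x^i$ in its interior. Then $y^\top(\nabla f(y)+Cy)=y^\top(hI+S)y>0$ for $y\ne0$. The functions above solve (3) with $k=\ell$ and do not converge to the equilibrium. ∎

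### Proof of Corollary 1

If (5) holds, every gain is convergent by Theorem 1. Conversely, the function $k\mapsto\min\{\ell,k\}-\frac k{2N}$ is largest at $k=\ell$. Since some gain satisfies (4), so does $k=\ell$. If (5) fails, this gain is not convergent, by Proposition 2(ii). ∎
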